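# Tight Bounds for Differentially Private Online Counting on Sparse Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A private counter observes at most $n$ events over $T$ time steps and publishes an estimate of the running count after every step. Cohen, Lyu, Nelson, Sarlós and Stemmer (2024) proved that its error is $\Omega(\min\{n,\log T\})$ when $\varepsilon=0.1$ and $\delta$ is at most a small multiple of $1/\min\{n,\log T\}$.

We find the optimal error on sparse streams, including the leading constant. For success probability $\gamma$ it is $(\frac12+o(1))\min\{n,K\}$, where $K$ is the largest number in $[0,\gamma/\delta]$ such that
$$\int_0^K\ln\frac{\gamma e^{\varepsilon}-\delta x}{\gamma-\delta x}\,dx\le\ln T .$$
Both the lower bound and the matching algorithm are new. The methods also give the following results.

- We determine the optimal expected error up to absolute constants for all $n\le T$, $\varepsilon\le1$ and $\delta\le\varepsilon/4$. The tight bounds obtained in 2026 concern the dense case $n=T$.
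- We do the same for adaptive privacy, where the answer is different. For some parameters, adaptivity raises the error from $\tilde\Theta(\log^{3/5}T)$ to $\Theta(\log T)$.
- Under $\rho$-zero-concentrated privacy, the optimal error on sparse streams is $(1+o(1))\ln T/(4\sqrt{\rho\ln\ln T})$, which is $o(\log T)$.

## 1 Introduction

A statistic that is published repeatedly reveals information through the times at which it changes. The *private counter problem* (Dwork et al., 2010; Chan et al., 2011) is the simplest setting in which to measure the cost of hiding that information.

The input is a stream $\Delta\in\mathbb Z_{\ge0}^T$, with $T\ge2$, where $\Delta_t$ is the number of events at step $t$. After reading $\Delta_t$, the algorithm outputs an estimate $y_t$ of $n_t=\Delta_1+\dots+\Delta_t$. Its *error* is $\max_t|y_t-n_t|$. The algorithm is *$(\alpha,\gamma)$-accurate* if, on every fixed stream with at most $n$ events, the error is at most $\alpha$ with probability at least $\gamma$.

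**Definition 1** (Dwork et al., 2006). Two streams are *neighbors* if one is obtained from the other by adding one event. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighbors $\Delta,\Delta'$ and all sets $F$ of output sequences,
$$\Pr[\mathcal A(\Delta)\in F]\le e^\varepsilon\Pr[\mathcal A(\Delta')\in F]+\delta .$$

**Remark 2.** In the stronger notion of *adaptive* privacy (Jain et al., 2023), an adversary picks $\Delta_t$ after seeing $y_1,\dots,y_{t-1}$. At one step of its choice it may declare a challenge. The algorithm then receives $\Delta_t$ in world 0 and $\Delta_t+1$ in world 1, and the two transcripts must be $(\varepsilon,\delta)$-indistinguishable. We use Definition 1 unless we say otherwise. Our algorithms are private on all streams, while our lower bounds use privacy only on streams with at most $n$ events.

### 1.1 Prior Works on the Counter Problem

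For $\varepsilon\le1$, write
$$D=\frac1\varepsilon\,\ln^{3/2}(e+\varepsilon n)\,\sqrt{\min\{\ln(e+\varepsilon n),\ \ln(e+\varepsilon/\delta)\}} .$$

**Upper bounds.** On dense streams, the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011), applied to blocks of $1/\varepsilon$ steps, has error $O(D)$. For sparse streams, Dwork et al. (2015) cut time into segments using the sparse vector technique (Dwork et al., 2009) and run the tree on the segment totals. This gives error $O(D+\varepsilon^{-1}\log T)$.

**Lower bounds.** Two lines of work are relevant.

1. *Dense streams.* Following Henzinger et al. (2023), Bairaktari, Dahl and Larsen (2026) proved that the tree is optimal for $\delta=0$ and for small constant $\delta$. Harrison and Leeman (2026, Theorem 1 and Table 1) covered the remaining parameters. We use their result in this form: for $\varepsilon\le1$ and $\delta\le\varepsilon/4$, every $(\varepsilon,\delta)$-DP counter for binary streams of length $n$ has worst-case expected error $\Omega(\min\{n,D\})$.
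2. *Sparse streams.* Cohen et al. (2024) proved that error $\Omega(n)$ is necessary when $\varepsilon=0.1$, $n\le\frac12\log T$ and $\delta\le1/(100n)$. Unlike the dense bounds, this result relies on the algorithm being online.

Together with group privacy, these results determine the order of the error when $\delta=O(\varepsilon/\log T)$, but not its constant. For larger $\delta$ they place the online term only between $1/\delta$ and $\varepsilon^{-1}\log T$.

### 1.2 Our Contributions

For $\varepsilon>0$, define
$$\lambda(\theta)=\ln\frac{e^\varepsilon-\theta}{1-\theta},\qquad I(\theta)=\int_0^\theta\lambda(u)\,du .$$
The function $\lambda$ is increasing on $[0,1)$, and $I(1)=\varepsilon e^\varepsilon-(e^\varepsilon-1)\ln(e^\varepsilon-1)$ is finite. For $\delta\ge0$, put
$$\theta^*(\varepsilon,\delta)=\max\{\theta\in[0,1]: I(\theta)\le\delta\ln T\},\qquad K(\varepsilon,\delta)=\frac{\theta^*(\varepsilon,\delta)}{\delta},$$
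with the convention $K(\varepsilon,0)=\varepsilon^{-1}\ln T$. Bernoulli's inequality gives
$$\varepsilon\le\lambda(\theta)\le\frac{\varepsilon}{1-\theta}. \tag{1}$$
Hence $\varepsilon\theta\le I(\theta)\le\varepsilon\theta/(1-\theta)$, and therefore
$$\Big(\frac{\varepsilon}{\ln T}+\delta\Big)^{-1}\le K(\varepsilon,\delta)\le\min\Big\{\frac{\ln T}{\varepsilon},\frac1\delta\Big\}. \tag{2}$$

**Theorem 3** (Main theorem). *For all $\gamma,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge1$, $T\ge2$, $\varepsilon\in(0,1]$, $\delta\in[0,1]$, and $K=K(\varepsilon,\delta/\gamma)$.*

*(a) If $\varepsilon K\ge C$, then every $(\varepsilon,\delta)$-DP, $(\alpha,\gamma)$-accurate online counter has $\alpha\ge\frac12\min\{n,(1-\eta)K\}$.*

*(b) Some $(\varepsilon,\delta)$-DP, $(\alpha,\gamma)$-accurate online counter has $\alpha\le\frac12\min\{n,(1+\eta)K+CD\}$.*

*In particular, whenever $D=o(K)$, the optimal error is $(\frac12+o(1))\min\{n,K\}$.*

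The condition $D=o(K)$ is what we mean by *sparse*. For fixed $\varepsilon$ it holds whenever $\log^2(2n)=o(\min\{\log T,1/\delta\})$. We do not determine the constant when $D$ is comparable to $K$ or larger.

The formula for $K$ has three regimes.

- If $\delta\ln T=o(\varepsilon)$, then $K\sim\varepsilon^{-1}\ln T$. Approximate privacy does not improve even the leading constant of the pure-DP packing bound.
- If $\delta\ln T\ge\gamma I(1)$, then $K=\gamma/\delta$ exactly, independently of $T$ and $\varepsilon$.
- In between, both privacy parameters contribute to the leading term.

For the parameters of Cohen et al., namely $\varepsilon=0.1$, $\delta=1/(100n)$ and $\gamma=0.99$, the constant answer $n/2$ is optimal for all large $n\le9.8\ln T$. It is no longer optimal at $n=10.1\ln T$.

**The threshold monitor problem.** Like Cohen et al., we prove the lower bound for a stopping problem. Our version asks less of the algorithm than theirs, which forbids halting before $k/2$ events.

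**Problem 4** (Threshold monitor). An online algorithm chooses a halting step $\tau\in[T]\cup\{\infty\}$. It *solves the problem with threshold $k$ and success probability $\gamma$* if the following holds on every stream with exactly $k$ events. With probability at least $\gamma$, the step $\tau$ lies between the steps of the first and last events, inclusive.

**Theorem 5.** *For all $\gamma,\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\varepsilon>0$, $\delta\ge0$ and $K=K(\varepsilon,\delta/\gamma)$, and suppose that $\min\{1,\varepsilon\}K\ge C$. Then no $(\varepsilon,\delta)$-DP algorithm solves Problem 4 with threshold $1\le k\le(1-\eta)K$ and success probability $\gamma$.*

**Remark 6.** The bound extends to binary streams. Writing each update in unary over $k$ steps turns a binary monitor with horizon $T$ into a general one with horizon $\lfloor T/k\rfloor$. Since $K$ is concave in $\ln T$, this loses only a factor $1-o(1)$ when $\varepsilon\ge T^{-o(1)}$.

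#### 1.2.1 Application I: All densities, with and without adaptivity

**Theorem 7.** *Let $n\le T$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/4$. Up to absolute constant factors, the optimal worst-case expected error of an online counter is*
$$\min\Big\{n,\ D+\min\Big\{\frac{\ln T}{\varepsilon},\frac1\delta\Big\}\Big\}\qquad\text{under }(\varepsilon,\delta)\text{-DP},$$
$$\min\Big\{n,\ D+\min\Big\{\frac{\ln T}{\varepsilon},\frac{\ln(2+\delta n)}\delta\Big\}\Big\}\qquad\text{under adaptive }(\varepsilon,\delta)\text{-DP}.$$

Under adaptive privacy, therefore, the $\Omega(\log T)$ bound persists well beyond $\delta\approx1/\log T$. For example, fix $\varepsilon$ and take $\ln n=(\ln T)^{2/5}$ and $\delta=(\ln T)^{-3/5}$. The two errors are then $\Theta((\log T)^{3/5}\sqrt{\log\log T})$ and $\Theta(\log T)$. Bun, Gaboardi and Wagaman (2026) gave a much larger separation between the two privacy notions, for a problem designed for that purpose. Theorem 7 separates them for counting itself. Its proof is in Appendix A.

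#### 1.2.2 Application II: Concentrated differential privacy

An algorithm is $\rho$-zCDP (Bun and Steinke, 2016) if its output laws $P,P'$ on any two neighbors satisfy $\mathbb E_{P'}[(dP'/dP)^s]\le e^{\rho s(s+1)}$ for all $s>0$. The counter of Dwork et al. (2015) gives error $O(\log T)$ on sparse streams under this notion. That order is not optimal.

**Theorem 8.** *Fix $\rho>0$ and $\gamma\in(0,1)$. Let $T\to\infty$ with $n\ge\ln T$ and $\ln^2n=o(\ln T/\sqrt{\ln\ln T})$. The optimal $\alpha$ for a $\rho$-zCDP, $(\alpha,\gamma)$-accurate online counter is*
$$(1+o(1))\,\frac{\ln T}{4\sqrt{\rho\ln\ln T}} .$$

The proof is in Appendix B.

## 2 A Lower Bound for the Threshold Monitor Problem

### 2.1 Proof Overview

Cohen et al. observed that an online algorithm's behavior before an inserted event is unaffected by that event, and that its behavior after a chosen time can be discarded. They used this in a halving procedure that inserts events from left to right.

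We turn their observation into a randomized move, which we call a *bet*. Choose a time $s$. With probability $a=e^{-\varepsilon}$, insert an event at $s$. Otherwise, cut the stream off at $s$. In expectation, the multiplicative privacy loss cancels against the discarded part, and the halting probability rises by at most $a\delta$. It remains to accumulate $k$ events with as few bets as possible. This task no longer involves the algorithm, and a new event may be inserted before old ones.

We place the bets by *posterior matching* (Horstein, 1963; Shayevitz and Feder, 2011), a method also used for noisy binary search (Burnashev and Zigangirov, 1974; Gretta and Price, 2023). Imagine searching for a hidden time $X$. A bet at $s\le X$ always results in an insertion, and a bet at $s>X$ does so with probability $e^{-\lambda(\theta)}$. Each bet is placed at a fixed quantile of the posterior of $X$.

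On average, a bet puts $a\theta$ events before $X$ and reveals $aI(\theta)$ nats about $X$. So $k$ events cost $k\delta/\theta$ in halting probability and use $kI(\theta)/\theta$ of the $\ln T$ available nats. The largest $k$ for which some $\theta$ keeps these below $\gamma$ and $\ln T$ is $K$.

### 2.2 The Formal Details

Fix an $(\varepsilon,\delta)$-DP algorithm with halting step $\tau$, and an integer $t_0\ge0$. Let $a=e^{-\varepsilon}$.

A *state* $(P,r)$ consists of a finite multiset $P$ of real *marks* in $[t_0,T]$ and a *right end* $r\in[t_0,T]$. The stream of the state has one event at step $\lfloor x\rfloor+1$ for each mark $x<\lfloor r\rfloor$. The *size* of the state is the number of these events. Define
$$u(P,r)=\Pr[t_0<\tau\le\lfloor r\rfloor],$$
where the algorithm runs on that stream. Since the algorithm is online, lowering $r$ increases neither $u$ nor the size.

A *bet at $s\in[t_0,r]$* moves to $(P+s,r)$ with probability $a$ (a *win*), and to $(P,s)$ otherwise (a *loss*). It raises the size by at most one.

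**Lemma 9.** *From a state of size less than $k$, a bet increases $u$ by at most $a\delta$ in expectation.*

*Proof.* The streams of $(P+s,r)$, $(P,r)$ and $(P,s)$ agree through step $\lfloor s\rfloor$. The first two are equal or neighboring, and have at most $k$ events. Applying privacy to the event $\lfloor s\rfloor<\tau\le\lfloor r\rfloor$ gives
$$u(P+s,r)-u(P,s)\le e^\varepsilon\big(u(P,r)-u(P,s)\big)+\delta .$$
Multiplying by $a$ and rearranging, $a\,u(P+s,r)+(1-a)\,u(P,s)\le u(P,r)+a\delta$. ∎

To obtain concentration, we group the bets into independent blocks. The next lemma describes one block, rescaled to the unit interval.

**Lemma 10.** *Let $\theta\in(0,1)$, $L=\lambda(\theta)$, $m\in\mathbb N$ and $\mu=am$, with $\mu\ge1$ and $\mu L\ge1$. Starting from $[0,1)$, one can make $m$ bets and then choose a random interval $[x,x')\subseteq[0,r)$, where $r$ is the final right end, with the following property. Let $G$ be the number of new marks at positions at most $x$, and let $W=-\ln(x'-x)$. Then*
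$$\mathbb EG\ge\theta\mu-\frac1L,\qquad \mathbb EW\le\mu I(\theta)+1+\ln(1+\mu L),$$
$$\mathbb EG^2\le2\mu^2,\qquad \mathbb EW^2\le33\mu^2L^2 .$$

*Proof.* Put $q=a\theta$ and $b=e^{-L}=(a-q)/(1-q)$. Let $\nu(z)$ be the number of new marks at positions at most $z$. Maintain the probability density
$$\pi(z)=e^{L\nu(z)}/M\quad\text{on }[0,r),$$
where $M$ is the normalizing constant. Initially $M=1$. Always bet at the point $s$ with $\pi([s,r))=q$.

A win multiplies $M$ by $1-q+q/b=a/b$. It therefore multiplies $\pi$ by $b/a$ on $[0,s)$ and by $1/a$ on $[s,r)$. A loss multiplies $M$ by $1-q$. It multiplies $\pi$ by $1/(1-q)$ on $[0,s)$ and by $0$ on $[s,r)$. Because
$$a\cdot\frac ba+\frac{1-a}{1-q}=1,$$
both $1/M$ and every $\pi(z)$ are martingales.

Consequently, the mean $\int\nu\pi$ changes in expectation only through the new mark, which contributes $a\cdot(q/a)=q$. The quantity $\int\pi\ln\pi=L\int\nu\pi-\ln M$ thus increases in expectation by
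$$qL-a\ln\frac ab-(1-a)\ln(1-q)=a\Big[\varepsilon-(1-\theta)\lambda(\theta)-(e^\varepsilon-1)\ln(1-\theta e^{-\varepsilon})\Big].$$
The bracket vanishes at $\theta=0$. Its derivative is $\lambda(\theta)$, since $(1-\theta)\lambda'(\theta)=(e^\varepsilon-1)/(e^\varepsilon-\theta)$. So the bracket equals $I(\theta)$. If $X$ is drawn from $\pi$ after the $m$ bets, then
$$\mathbb E\,\nu(X)=\theta\mu,\qquad\mathbb E\ln\pi(X)=\mu I(\theta). \tag{3}$$

Let $Y\sim\mathrm{Bin}(m,a)$ be the number of wins. The level sets of $\lfloor L\nu\rfloor$ partition $[0,r)$ into at most $1+LY$ half-open intervals. Choose $[x,x')$ to be the one containing $X$, and let $p$ be its $\pi$-mass. On this interval $\nu$ varies by less than $1/L$, and $\pi$ by a factor less than $e$. Hence
$$G\ge\nu(X)-\frac1L,\qquad W\le1+\ln\pi(X)+\ln\frac1p .$$
Given the outcomes of the bets, $\mathbb E[1/p]\le1+LY$. The two bounds on the means now follow from (3) and Jensen's inequality.

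For the second moments, $G\le Y$ and $\mathbb EY^2\le\mu^2+\mu\le2\mu^2$. Also $\pi(X)\le e^{LY}/M$ and $1+LY\le e^{LY}$, so
$$\mathbb E\,e^{W-1-2LY}\le\mathbb E[1/M]=1 .$$
Thus $V=(W-1-2LY)_+$ satisfies $\Pr[V>v]\le e^{-v}$, and $\mathbb EV^2\le2$. As $0\le W\le1+2LY+V$, we get $\mathbb EW^2\le3(1+8\mu^2L^2+2)\le33\mu^2L^2$. ∎

*Proof of Theorem 5.* After rescaling $\eta$, it suffices to assume $\eta\le1/10$ and rule out $k\le(1-7\eta)K$. Suppose an algorithm exists for such a $k$. By (2), $\ln T\ge\varepsilon K\ge C$.

*Parameters.* Let $\theta^*=\theta^*(\varepsilon,\delta/\gamma)$, and let $\theta$ be the point of $[\eta,1-\eta]$ closest to $\theta^*$. Put $L=\lambda(\theta)$, $\bar L=I(\theta)/\theta$ and $K'=(1-\eta)K$. By (1), $\varepsilon\le\bar L\le L\le\varepsilon/\eta$. We claim that
$$K'\delta\le\gamma\theta,\qquad K'\bar L\le\ln T. \tag{4}$$
The first inequality holds because $K\delta=\gamma\theta^*$ and $(1-\eta)\theta^*\le\theta$. For the second, if $\theta\le\theta^*$, then $K\bar L\le KI(\theta^*)/\theta^*\le\ln T$. Otherwise $\theta=\eta$, so $\bar L\le\varepsilon/(1-\eta)$, and we use $\varepsilon K\le\ln T$.

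Choose $A=A(\eta)\ge\eta^{-2}$ such that $1+\ln(1+z/\eta)\le\eta^2z$ for all $z\ge A$. Choose $m$ so that $\mu=am$ satisfies $A\le\mu\min\{1,\varepsilon\}\le A+1$. Lemma 10 then gives
$$\mathbb EG\ge(1-\eta)\theta\mu,\qquad\mathbb EW\le(1+\eta)\theta\mu\bar L .$$
It also shows that $G/(\theta\mu)$ and $W/(\theta\mu\bar L)$ have variance at most $33\eta^{-4}$. Let
$$N=\lfloor(1-3\eta)K'/(\theta\mu)\rfloor .$$
Since $K/\mu\ge C/(A+1)$, a large $C$ makes $N$ as large as we wish and ensures $\mu\le\eta K$.

*The process.* Take $\lceil1/(\eta\gamma)\rceil$ disjoint windows of $T_0=\lfloor T/\lceil1/(\eta\gamma)\rceil\rfloor$ steps each. On the empty stream, one of them contains $\tau$ with probability at most $\eta\gamma$. Call it $\{t_0+1,\dots,t_0+T_0\}$.

Start from the state $(\emptyset,t_0+T_0)$, with active interval $[t_0,t_0+T_0)$. Repeat the following $N$ times: run Lemma 10, scaled to the active interval, make the chosen interval active, and lower $r$ to its right end. Each block ignores earlier marks when placing its bets. The resulting pairs $(G_i,W_i)$ are therefore independent and identically distributed.

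By Chebyshev's inequality and (4), with probability at least $1-\eta$ we have both
$$\sum_iG_i\ge(1-2\eta)N\theta\mu\ge(1-6\eta)K-\mu\ge k,$$
$$\sum_iW_i\le(1+2\eta)N\theta\mu\bar L\le(1-\eta)\ln T .$$
In that case, the final interval $[x,r)$ has length at least $T_0T^{\eta-1}$, which is at least $1$ for large $C$. At least $k$ marks then lie at positions at most $x<\lfloor r\rfloor$. So the final size is at least $k$, and the size was exactly $k$ at some point.

*The contradiction.* Stop the process when its size first equals $k$, or at the end if this never happens. A state of size $k$ has all its events in steps $t_0+1,\dots,\lfloor r\rfloor$, so correctness gives $u\ge\gamma$ there. The stopped value of $u$ therefore has expectation at least $(1-\eta)\gamma$. By Lemma 9 and (4), that expectation is at most
$$\eta\gamma+Nm\,a\delta\le\eta\gamma+(1-3\eta)K'\delta/\theta\le(1-2\eta)\gamma,$$
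a contradiction. ∎

*Proof of Theorem 3(a).* Let $k=\min\{n,\lfloor(1-\eta/2)K\rfloor\}$. A counter with $\alpha<k/2$ solves Problem 4 by halting at the first step with $y_t\ge k/2$. Theorem 5, applied with $\eta/2$, excludes this. For large $C$ we have $k\ge\min\{n,(1-\eta)K\}$. ∎

## 3 A Matching Algorithm for the Counter Problem

### 3.1 Proof Overview

We keep the architecture of Dwork et al. (2015): choose checkpoints privately, and run the tree mechanism on the counts between them. What changes is the rule for choosing checkpoints.

Give step $t$ the weight $e^{Ln_t}$, as in the exponential mechanism (McSherry and Talwar, 2007). Place the next checkpoint when the logarithm of the weight accumulated since the previous one reaches a random threshold. The thresholds form a random walk with drift about $R$ and a uniformly random offset.

An extra event shifts all later log-weights by $L$, and a little noise in the walk hides this shift. The remaining privacy loss is at most $L$. It is significant only if a threshold lies close to the log-weight accumulated when the event arrives, and the random offset makes that unlikely. Optimizing $L$ and $R$ gives the same $K$ as the lower bound.

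### 3.2 The Formal Details

#### 3.2.1 The Checkpoints

> **Algorithm 1: Checkpoints**
>
> *Parameters:* $L,R,\varepsilon_1>0$, $\eta\in(0,1)$, and an integer $J>1+nL/R$.
>
> 1. Set $h=(L/\varepsilon_1)\ln(J^2/\eta)$. Independently draw $U$ uniformly from $[0,R]$ and $\xi_1,\dots,\xi_J\sim\mathrm{Lap}(L/\varepsilon_1)$.
> 2. Set $Z_1=\ln T+U+h+\xi_1$, and $Z_j=Z_{j-1}+R+h+\xi_j$ for $j\ge2$.
> 3. For real $x>0$ let $w(x)=\exp(Ln_{\lceil x\rceil})$, where $n_t=n_T$ for $t>T$. Define checkpoints $0=c_0<c_1<\dots<c_J$ by $\int_{c_{j-1}}^{c_j}w(x)\,dx=e^{Z_j}$.
> 4. At step $t$, announce the number of checkpoints in $(t-1,t]$.

The announcement at step $t$ depends only on $n_1,\dots,n_t$ and the noise, so the algorithm is online. Let $N_j=n_{\lceil c_j\rceil}$, with $N_0=0$. Call the noise *good* if $|\xi_j|\le h$ for all $j$. A union bound shows that this fails with probability at most $\eta/J$.

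**Lemma 11.** *Suppose the noise is good and the stream has at most $n$ events. For $t\in[T]$, let $j$ be the largest index with $c_j\le t$. Then*
$$0\le n_t-N_j\le\Lambda:=\frac{\ln T+R}{L}+\frac{2\ln(J^2/\eta)}{\varepsilon_1}.$$

*Proof.* If $c_j>t-1$, then $n_t=N_j$. So assume $c_j\le t-1$. If $j\ge1$, then $e^{Z_j}\le Te^{LN_j}$, because $w$ is nondecreasing. Since $Z_J\ge\ln T+(J-1)R>\ln T+nL$, it follows that $j<J$.

The interval $(t-1,t]$ therefore lies between $c_j$ and $c_{j+1}$, which gives $Ln_t\le Z_{j+1}$. Finally, $Z_{j+1}\le\ln T+LN_j+R+2h$. This holds for $j\ge1$ by the bound on $Z_j$, and for $j=0$ by the definition of $Z_1$. ∎

#### 3.2.2 The Key Lemma

For $0\le\varepsilon_0\le L$, define
$$\psi_{\varepsilon_0}(L)=\int_{\varepsilon_0}^L\frac{e^x-e^{\varepsilon_0}}{e^x-1}\,dx\ \le\ L .$$

**Lemma 12.** *Let $p$ and $p'$ be the densities of $(c_1,\dots,c_J)$ on a stream and on the same stream with one added event. Then $e^{-\varepsilon_1}\le p'/p\le e^{L+\varepsilon_1}$. Moreover, for every $\varepsilon_0\in[0,L]$,*
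$$\mathbb E_{p'}\Big(1-e^{\varepsilon_0+\varepsilon_1}\frac p{p'}\Big)_+\le(1+\eta)\frac{\psi_{\varepsilon_0}(L)}R .$$
*In particular, the checkpoints are $\big(\varepsilon_0+\varepsilon_1,\ (1+\eta)\psi_{\varepsilon_0}(L)/R\big)$-DP.*

*Proof.* For an increasing vector $c$, let $z_i=\ln\int_{c_{i-1}}^{c_i}w$. The map $c\mapsto z$ is a piecewise smooth bijection onto $\mathbb R^J$ with a triangular Jacobian. If $f$ is the density of $(Z_1,\dots,Z_J)$, then
$$p(c)=f(z)\prod_{i=1}^Jw(c_i)e^{-z_i}. \tag{5}$$
The same formula holds for $p'$, with $w'$ and $z'$ defined from the second stream.

Suppose the added event is at step $x^*+1$. Then $w'=w$ on $(0,x^*]$, and $w'=e^Lw$ afterwards. If $c_J\le x^*$, the two densities agree, and we set $v=0$. Otherwise let $j$ satisfy $c_{j-1}\le x^*<c_j$, and set
$$v=e^{-z_j'}\int_{c_{j-1}}^{x^*}w'\ \in[0,1).$$

The difference $z_i'-z_i$ is $0$ for $i<j$, lies in $[0,L]$ for $i=j$, and is $L$ for $i>j$. For each fixed $U$, the corresponding vectors $\xi$ are thus at $\ell_1$ distance at most $L$. Hence $e^{-\varepsilon_1}\le f(z')/f(z)\le e^{\varepsilon_1}$.

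In the product in (5), only the $j$th factor changes. Since $e^{z_j}=e^{z_j'}\big(v+(1-v)e^{-L}\big)$, that factor is multiplied by $1+(e^L-1)v$. Therefore
$$e^{-\varepsilon_1}\le\frac{p'(c)}{p(c)}\le e^{\varepsilon_1}\big(1+(e^L-1)v\big),$$
which proves the first assertion. It also bounds the expectation in the lemma by $\mathbb E_{p'}\,g(v)$, where
$$g(v)=\Big(1-\frac{e^{\varepsilon_0}}{1+(e^L-1)v}\Big)_+ .$$
The function $g$ is nondecreasing and $g(0)=0$. The substitution $e^x=1+(e^L-1)v$ gives $\int_0^1g(v)\,dv/v=\psi_{\varepsilon_0}(L)$.

Now run the algorithm on the second stream. Let $S_i=\sum_{l\le i}e^{Z_l}$ and $M^*=\int_0^{x^*}w'$. If $M^*=0$, then $v=0$ and we are done. Otherwise, whenever the index $j$ exists, we have $S_{j-1}\le M^*<S_j$ and
$$v=\frac{M^*-S_{j-1}}{S_j-S_{j-1}}\le\frac{M^*}{S_j}.$$
Define $\tilde g(x)=g(M^*e^{-x})$ for $x>\ln M^*$, and $\tilde g(x)=0$ otherwise. Then $\int_{\mathbb R}\tilde g=\psi_{\varepsilon_0}(L)$, and $g(v)\le\sum_{i=1}^J\tilde g(\ln S_i)$.

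Write $\ln S_i=U+\sigma_i$, where $\sigma_i$ depends only on $\xi$. Averaging over $U$,
$$\mathbb E[g(v)\mid\xi]\le\frac1R\sum_{i=1}^J\int_{\sigma_i}^{\sigma_i+R}\tilde g(x)\,dx .$$
If the noise is good, then $Z_{l+1}\ge Z_l+R$ for all $l$, so $S_{i+1}\ge e^RS_i$. The intervals of integration then have disjoint interiors, and the right side is at most $\psi_{\varepsilon_0}(L)/R$. For other noise it is at most $J\psi_{\varepsilon_0}(L)/R$, and this case has probability at most $\eta/J$. The second assertion follows.

The expectation in the lemma equals $\sup_F\int_F(p'-e^{\varepsilon_0+\varepsilon_1}p)$, which gives one direction of privacy. The other follows from $p\le e^{\varepsilon_1}p'$. ∎

The next lemma connects these parameters to $K$.

**Lemma 13.** *Let $\varepsilon>0$ and $\delta\ge0$.*

*(i) There are $L\ge\varepsilon$ and $R_0\ge0$ with $\psi_\varepsilon(L)\le\delta R_0$ and $(\ln T+R_0)/L\le K(\varepsilon,\delta)+1$.*

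*(ii) For $s\in(0,1]$, we have $K(s\varepsilon,s\delta)\le K(\varepsilon,\delta)/s$.*

*Proof.* (i) If $\delta=0$, take $L=\varepsilon$ and $R_0=0$. If $\theta^*=1$, take $L=\max\{\varepsilon,\ln T\}$ and $R_0=L/\delta$. In the remaining case, $I(\theta^*)=\delta\ln T$. Take $L=\lambda(\theta^*)$ and $R_0=\psi_\varepsilon(L)/\delta$. The integrand of $\psi_\varepsilon$ is the inverse function of $\lambda$, so $I(\theta^*)+\psi_\varepsilon(L)=\theta^*L$. Dividing by $\delta L$ gives $(\ln T+R_0)/L=K(\varepsilon,\delta)$.

(ii) The case $\delta=0$ is immediate. For fixed $\theta$, the quantity $\lambda(\theta)$ is concave in $\varepsilon$ and vanishes at $\varepsilon=0$. Replacing $\varepsilon$ by $s\varepsilon$ therefore multiplies $I(\theta)$ by at least $s$. Hence $\theta^*(s\varepsilon,s\delta)\le\theta^*(\varepsilon,\delta)$. ∎

#### 3.2.3 The Reduction

We use the following standard guarantee for the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). See Harrison and Leeman (2026) for the error in this form, and Jain et al. (2023) and Denisov et al. (2022) for adaptive inputs.

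**Fact 14.** *Let $J\ge2$, $0<\varepsilon\le1$ and $\delta\ge0$. With the better of Laplace and Gaussian noise, the tree mechanism on $J$ integer updates is adaptively $(\varepsilon,\delta)$-DP. Its noise is independent of its input, and its expected error is*
$$O\Big(\varepsilon^{-1}\log^{3/2}J\,\sqrt{\min\{\log J,\ \log(e+\varepsilon/\delta)\}}\Big).$$

**Proposition 15.** *Let $0<\eta\le1/4$, $0<\varepsilon\le1$ and $\delta\ge0$. There is an $(\varepsilon,\delta)$-DP online counter such that, on every stream with at most $n$ events,*
$$\mathbb E\Big(\mathrm{error}-\frac{K(\varepsilon,\delta)}{2(1-2\eta)}\Big)_+=O_\eta(D).$$

*Proof.* Let $(\varepsilon_0,\delta_0)=(1-2\eta)(\varepsilon,\delta)$, and take $L,R_0$ from Lemma 13(i) for this pair. Run Algorithm 1 with
$$R=R_0+L/\varepsilon,\qquad\varepsilon_1=\eta\varepsilon,\qquad J=\lceil\varepsilon n\rceil+2 .$$
At checkpoint $j$, feed $N_j-N_{j-1}$ to an $(\eta\varepsilon,\eta\delta)$-DP tree mechanism. At every step, output the tree's latest estimate (initially $0$) plus $\Lambda/2$, clipped to $[0,n]$.

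By Lemma 12, the checkpoints are $((1-\eta)\varepsilon,(1-\eta)\delta)$-DP. Given the checkpoints, an added event changes at most one input of the tree, and changes it by one. Composition gives $(\varepsilon,\delta)$-DP.

By Lemma 13, $\Lambda\le K(\varepsilon,\delta)/(1-2\eta)+O_\eta(D)$. When the noise is good, Lemma 11 bounds the error by $\Lambda/2$ plus the tree's error, whose expectation is $O_\eta(D)$. Bad noise adds at most $n\eta/J\le1/\varepsilon\le D$ to the expectation. ∎

*Proof of Theorem 3(b).* Always answering $n/2$ has error at most $n/2$. For the other term, assume $\eta\le\min\{1/4,1-\gamma\}$. With probability $\gamma/(1-\eta)$, run the counter of Proposition 15 with privacy parameters $(1-\eta)(\varepsilon,\delta/\gamma)$. Otherwise output zeros. This mixture is $(\varepsilon,\delta)$-DP.

Given that the counter is run, Markov's inequality and Lemma 13(ii) bound its error by
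$$\frac{K}{2(1-\eta)(1-2\eta)}+O_\eta(D)$$
with probability at least $1-\eta$. The overall success probability is thus at least $\gamma$. Rescaling $\eta$ completes the proof. ∎

## Appendix A. Tight Bounds for All Densities

This appendix proves Theorem 7.

### A.1 Non-Adaptive Privacy

The upper bound follows from Proposition 15 with $\eta=1/4$, inequality (2), and the trivial bound $n$.

For the lower bound, Harrison and Leeman's theorem, applied to the first $n$ steps, gives $\Omega(\min\{n,D\})$. Let $K=K(\varepsilon,2\delta)$, which is $\Theta(\min\{\varepsilon^{-1}\ln T,1/\delta\})$ by (2). If $\varepsilon K$ exceeds a large constant, then Theorem 3(a) with $\gamma=\eta=1/2$ and Markov's inequality give $\Omega(\min\{n,K\})$. Otherwise $K=O(1/\varepsilon)=O(D)$, and the first bound suffices.

### A.2 The Adaptive Lower Bound

Let $c$ be a small absolute constant. If $\delta<\varepsilon/\ln T$, or $\delta>c\varepsilon$, or $\delta n<1/c$, then the two expressions in Theorem 7 have the same order, and Section A.1 applies. So assume
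$$\varepsilon/\ln T\le\delta\le c\varepsilon,\qquad\delta n\ge1/c .$$
In particular, $\ln T\ge1/c$.

We use a version of the window-splitting argument of Cohen et al., conditioned on not having halted, and repeat it over many phases. Each phase has a small chance of producing either a large error or a moment at which a challenge is revealing. An adaptive adversary can wait for such a moment.

Set
$$g=\lceil1/\varepsilon\rceil,\quad p=4g\delta,\quad d=\Big\lfloor\frac1{100}\min\Big\{\ln T,\frac{\ln(\delta n)}p\Big\}\Big\rfloor,\quad k=gd,\quad m=\lceil8e^{30pd}\rceil .$$
For small $c$, we have $4/\ln T\le p\le1/30$ and $d\ge1$, and
$$k=\Theta\big(\min\{\varepsilon^{-1}\ln T,\ \delta^{-1}\ln(\delta n)\}\big).$$
Moreover, $m\le9\min\{T^{0.01},(\delta n)^{0.3}\}$ and $k\le\ln(\delta n)/(400\delta)$. It follows that $mk\le n$ and $m\lceil1/p\rceil30^d\le T$. There is thus room for $m$ phases, each with $\lceil1/p\rceil30^d$ steps and at most $k$ events.

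Suppose an adaptively private counter is $(\alpha,2/3)$-accurate with $\alpha<k/2$. We construct a fixed stream phase by phase, together with an output event $S_j$ for each phase $j$.

**Constructing a phase.** Condition all probabilities on none of $S_1,\dots,S_{j-1}$ occurring. If that has probability zero, end the construction. Let $n_0$ be the number of events in earlier phases. Let $\tau$ be the first step of this phase with $y_t\ge n_0+k/2$, or $\infty$ if there is none.

If leaving the phase empty gives $\Pr[\tau<\infty]>1/2$, leave it empty and set $S_j=\{\tau<\infty\}$. This event implies error at least $k/2$.

Otherwise, for $i=0,\dots,d$ we maintain a window $V$ of $30^{d-i}$ steps, with first step $s$. The phase contains $gi$ events, all at steps at most $s$, and
$$\Pr[\tau\ge s]\ge\tfrac12e^{-30pi},\qquad\phi:=\Pr[\tau\in V\mid\tau\ge s]\le p .$$
For $i=0$, split the phase into $\lceil1/p\rceil$ equal windows and take the one least likely to contain $\tau$.

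To pass from $i$ to $i+1$, add $g$ events at step $s$, one at a time. This does not change $\Pr[\tau\ge s]$. There are two cases.

- *Some addition raises $\phi$ above $e^\varepsilon\phi+4\delta$.* Undo that addition, finish the phase with no further events, and set $S_j=\{\tau\ge s\}$. Call the phase *leaky*.
- *No addition does so.* Then afterwards $\phi\le e^{g\varepsilon}(p+4g\delta)\le2e^2p\le15p$. Split $V$ into 30 equal windows and keep the least likely one. Given $\tau\ge s$, it contains $\tau$ with probability at most $p/2$. Its first step is reached with probability at least $1-15p\ge\max\{1/2,e^{-30p}\}$. This restores the invariant.

If we reach $i=d$, then $V=\{s\}$ and the phase has $k$ events. Set $S_j=\{\tau>s\}$, which again implies error at least $k/2$.

**The attack.** In every case, $S_j$ has conditional probability at least $\frac14e^{-30pd}$. So some $S_j$ occurs with probability at least $1-e^{-2}$. An error of at least $k/2$ has probability at most $1/3$. Hence, with probability greater than $1/2$, the first $S_j$ to occur belongs to a leaky phase.

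The adversary plays the fixed stream. If the first $S_j$ to occur is in a leaky phase, it learns this before the step $s$ of that phase. It then declares its challenge at $s$, and accepts if $\tau\in V$. In all other cases it rejects. The two worlds agree before the challenge, so summing over the leaky phases gives
$$\Pr\nolimits_1[\text{accept}]-e^\varepsilon\Pr\nolimits_0[\text{accept}]>4\delta\cdot\tfrac12>\delta .$$
This contradicts adaptive privacy. Therefore $\alpha\ge k/2$, and Markov's inequality gives expected error $\Omega(k)$.

### A.3 The Adaptive Upper Bounds

We give two counters. Both feed segment totals to an $(\varepsilon/2,\delta/2)$-DP tree mechanism with $J=\lceil\varepsilon n\rceil+2$ inputs, and output its latest estimate clipped to $[0,n]$.

For privacy, consider a *hybrid* world in which the tree counts the challenge event but the checkpoint rule does not see it. The adversary and the checkpoint rule together form an adaptive adversary for the tree. By Fact 14, the hybrid is $(\varepsilon/2,\delta/2)$-indistinguishable from world 0. It remains to compare the hybrid with world 1.

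*Error $O(D+\varepsilon^{-1}\ln T)$.* Use Algorithm 1 with $L=\varepsilon_1=\varepsilon/4$, $R=1$ and $\eta=1/2$. Lemma 11 gives the error bound, as in Proposition 15.

We may assume the adversary is deterministic. A transcript of announcements and tree outputs then determines the stream and the challenge. By the chain rule, its density is the product of two factors: the probability of the announcements on that stream, and the density of the tree outputs on the resulting segment totals. World 1 and the hybrid differ only in the first factor, by a ratio within $e^{\pm\varepsilon/2}$ (Lemma 12). The counter is therefore adaptively $(\varepsilon,\delta)$-DP.

*Error $O(D+\delta^{-1}\ln(2+\delta n))$.* Here we adapt the sampling that Cohen et al. used for the monitor. Each event independently triggers a checkpoint at its step with probability $\delta/8$, until $J$ checkpoints have been used. World 1 is within total variation distance $\delta/8$ of the hybrid. This gives adaptive $(\varepsilon,\delta)$-DP.

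More than $J$ triggers occur with probability at most $(e\delta n/(8J))^J\le1/J$, which contributes at most $1/\varepsilon$ to the expected error. A run of $x$ non-triggering events occurs with probability at most $(1+\delta n/8)e^{-\delta x/8}$, because a maximal run starts at the first event or just after a trigger. The longest run thus has expected length $O(\delta^{-1}\ln(2+\delta n))$. Adding the tree's error proves the bound and completes the proof of Theorem 7. ∎

## Appendix B. Counting Under Concentrated Differential Privacy

*Proof of Theorem 8.* For the lower bound, we use that $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ (Bun and Steinke, 2016). Take $\delta=1/\ln T$. By (2),
$$K(\varepsilon,\delta/\gamma)=(1+o(1))\frac{\ln T}{2\sqrt{\rho\ln\ln T}},$$
which is at most $n$ for large $T$. Theorem 5 allows arbitrarily large $\varepsilon$, so the reduction in the proof of Theorem 3(a) gives the lower bound.

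For the upper bound, fix $\eta\in(0,1/4)$ and let $\rho'=(1-2\eta)\rho$. Run Algorithm 1 with
$$L=2\sqrt{(1-\eta)\rho'\ln\ln T},\qquad R=\eta\ln T,\qquad\varepsilon_1=\eta\rho,\qquad J=n+2 .$$
For large $T$ we have $1\le L\le R$, so these parameters are admissible.

Let $p,p'$ be as in Lemma 12, and let $s>0$. One direction is immediate: $\mathbb E_p[(p/p')^s]\le e^{s\varepsilon_1}$. For the other, put $X=(1-e^{\varepsilon_1}p/p')_+$. Lemma 12 with $\varepsilon_0=0$ gives $0\le X\le1-e^{-L}$ and $\mathbb E_{p'}X\le2L/R$. The convex function $(1-x)^{-s}$ lies below its chord on $[0,1-e^{-L}]$, so
$$e^{-s\varepsilon_1}\,\mathbb E_{p'}[(p'/p)^s]\le\mathbb E_{p'}[(1-X)^{-s}]\le1+\frac{2L}R\cdot\frac{e^{sL}-1}{1-e^{-L}}\le1+\frac{4L^2}R\,s\,e^{sL}.$$
Now $sL\le\rho's^2+L^2/(4\rho')$, and
$$\frac{4L^2}R\,e^{L^2/(4\rho')}=\frac{4L^2}{\eta\,(\ln T)^{\eta}}\longrightarrow0 .$$
For large $T$, uniformly in $s$, the bound is thus at most $1+\rho'se^{\rho's^2}\le e^{\rho's(s+1)}$. The checkpoints are therefore $(\rho'+\varepsilon_1)$-zCDP, that is, $(1-\eta)\rho$-zCDP.

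Complete the counter as in Proposition 15, using a $(\min\{1,\eta\rho\},0)$-DP tree. Such a tree is $\eta\rho$-zCDP, so the counter is $\rho$-zCDP by composition. By Lemma 11 and Markov's inequality, with probability at least $\gamma$ its error is at most
$$\frac{(1+\eta)\ln T}{2L}+O_{\eta,\rho,\gamma}(\log^2n).$$
The second term is of lower order by assumption, and $\eta$ can be taken arbitrarily small. ∎
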